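# Convergence of Expressed and Private Opinions under Continuous and Discrete Expression

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye, Qin, Govaert, Anderson and Cao proved that their linear model of expressed and private opinions converges exponentially fast on strongly connected aperiodic networks, when all susceptibilities and resiliences lie in $(0,1)$. They left open other networks and parameters, and a variant in which individuals express a binary choice. We extend their theorem to populations in which each individual either states a real number or chooses from an evenly spaced finite scale. We give a condition for exponential convergence that can be checked on any directed network, with parameters in $[0,1]$. For the linear model it is also necessary. For strongly connected reciprocal networks with parameters in $(0,1)$, fully discrete populations converge for every choice of such scales if and only if an explicit gain matrix has no negative eigenvalue. If these networks have positive self-weights and individuals update one at a time, each infinitely often, no spectral condition is needed. With synchronous updates, the original binary variant can have period three, even for two individuals.

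## 1 Introduction

What a person says in a group need not be what that person believes. In the expressed and private opinion (EPO) model of Ye et al. [1], a private opinion responds to the statements of neighbours, and a statement is a compromise between the private opinion and the local public opinion. The model's predictions about lasting discrepancies concern its limit, so they rest on a convergence theorem.

Many statements are discrete: a juror votes, and a survey respondent ticks one of five boxes. Discrete expression makes the dynamics discontinuous and allows several equilibria, so the stability argument for the linear model no longer applies. This paper studies when the opinions still settle.

### 1.1 Existing Work

*Expressed and Private Opinions.* Theorem 1 of [1] gives exponential convergence of the linear model on strongly connected aperiodic networks with parameters in $(0,1)$. Its authors expected these hypotheses to be relaxable. In [1, Section 4.4] they introduce a threshold variant, analyse it when only one individual can change, and leave general convergence open. Later work treats asynchronous updating [2], adversarial individuals [3], bounded confidence [4], and signed networks, including weaker connectivity (see the review in [5]). Exact graph criteria for the underlying Friedkin–Johnsen model appear in [6,7], and our treatment of linear individuals adapts them.

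*Discrete Expression.* Memoryless threshold networks with symmetric weights have period at most two [8]. Energy arguments give convergence for positive semidefinite weights, and for sequential updates with nonnegative self-weights [9,10]. These results do not cover the EPO model, where each private opinion stores the entire past with its own discount factor. Munif et al. study private memory with quantised actions, without stubbornness or pressure to conform. They prove convergence when the first update moves all opinions in the same direction [11], and in [12] they exhibit a period-two orbit and characterise groups that retain an action. We know of no earlier spectral criterion for the threshold EPO model.

### 1.2 Contributions of This Paper

Theorem 1 extends the exponential convergence theorem of [1] to mixed populations of linear and discrete individuals, under a condition on each strongly connected component. For linear populations this condition is the weakest possible.

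Theorem 2 is an exact criterion for discrete populations on strongly connected reciprocal networks, with heterogeneous parameters in $(0,1)$. Convergence holds for all admissible scales precisely when a gain matrix $\Gamma$ has no negative eigenvalue. On the same networks, Theorem 3 removes the spectral condition when neighbours never update together and discrete individuals have positive self-weights.

The main new tool is an inequality showing that the memory of one individual can supply only a bounded amount of energy to the network. It is combined with the quadratic energy of [9,10]. Its proof uses the convexity argument behind Zames–Falb multipliers [13,14], together with the fact that discrete statements change by multiples of a fixed step. Necessity comes from a continuation argument over square waves of all periods.

Section 2 gives the model, Section 3 the results, and Section 4 their application to the threshold variant. Section 5 concludes.

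## 2 A Model with Continuous and Discrete Expression

*Notations:* For a square matrix $X$, we write $\rho(X)$ for its spectral radius, $X_C$ for its principal submatrix on $C$, and $\widehat X$ for $X$ with its diagonal set to zero. The all-ones vector is $\mathbf 1$. A sequence converges exponentially if its distance to its limit is at most $K\eta^t$ for some $K$ and $\eta<1$. These constants may depend on the trajectory.

*Graphs:* As in [1], $W$ and $M$ are $n\times n$ row-stochastic matrices with $w_{ij}>0\Leftrightarrow m_{ij}>0$. Individual $i$ *listens to* $j$ if $w_{ij}>0$. A *component* is a strongly connected component of this graph. It is *closed* if its members listen to nobody outside it, and *aperiodic* if its cycle lengths, self-loops included, have greatest common divisor one.

Individual $i$ has susceptibility $\lambda_i\in[0,1]$, resilience $\phi_i\in[0,1]$, private opinion $y_i$ and expressed opinion $x_i$ (written $\hat y_i$ in [1]). From arbitrary $y(0),x(0)\in[0,1]^n$, the opinions evolve in $[0,1]$ by

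$$y_i(t+1)=\lambda_iw_{ii}y_i(t)+\lambda_i\sum_{j\ne i}w_{ij}x_j(t)+(1-\lambda_i)y_i(0),\tag{1}$$

$$v_i(t+1)=\phi_iy_i(t+1)+(1-\phi_i)\sum_jm_{ij}x_j(t),\qquad x_i(t+1)=\sigma_i(v_i(t+1)).\tag{2}$$

There are two kinds of individual. A *linear* individual has $\sigma_i(v)=v$. A *discrete* individual has a rule

$$\sigma_i(v)=\ell_0+q\cdot\#\{l\in\{1,\dots,L\}:v>\tau_l\},\qquad \tau_{l+1}-\tau_l\ge q>0,\tag{3}$$

where $L\ge0$ and the levels $\ell_l=\ell_0+lq$, $0\le l\le L$, lie in $[0,1]$. All quantities in (3) may depend on $i$.

The main model of [1] has only linear individuals. Its threshold variant is the case $\ell_0=0$, $q=L=1$. Definition (3) also covers every two-level threshold rule, and rounding to an evenly spaced scale.

If $\lambda_i=0$ and $\phi_i=1$, row $i$ of $W$ and of $M$ has no effect on the dynamics, and we adopt the convention $w_{ii}=m_{ii}=1$. We call $i$ *autonomous* if $w_{ii}=1$, and *anchored* if $\phi_i(1-\lambda_i)>0$.

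### 2.1 The Gain Matrix of the Network

Put $a_i=\lambda_iw_{ii}$ and $s_i=(1-\phi_i)m_{ii}$. Both are less than one unless $i$ is autonomous. Define $\Gamma=(\gamma_{ij})$ by

$$\gamma_{ii}=s_i,\qquad \gamma_{ij}=(1-\phi_i)m_{ij}+\frac{\phi_i\lambda_iw_{ij}}{1-a_i}\quad(j\ne i),\tag{4}$$

with $\gamma_{ij}=0$ for $j\ne i$ if $i$ is autonomous. Thus $\gamma_{ij}$ is the eventual change in $v_i$ caused by a sustained unit change in $x_j$.

A component $C$ is *proportional* if there are a nonnegative matrix $A$ with zero diagonal and numbers $\mu_i,\nu_i>0$ such that

$$w_{ij}=\mu_iA_{ij},\qquad m_{ij}=\nu_iA_{ij}\qquad(i,j\in C,\ i\ne j).\tag{5}$$

It is *reciprocal* if $A$ can be chosen symmetric.

**Remark 1.** Every row-normalised weighted undirected network with $M=W$ is reciprocal, whatever its self-weights. So is an undirected network with the uniform $M$ suggested in [1], if each individual gives equal influence weights to all other neighbours.

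## 3 Analysis of the Opinion Dynamical System

We state and interpret the results here, and prove them in the Appendix.

Let $E$ be the diagonal matrix with entry $1$ for linear individuals and $0$ for discrete ones. Let $\delta_i=1-s_i$ for a linear individual, $\delta_i=s_i$ for a discrete individual with at most two levels, and $\delta_i=\min\{s_i,1-s_i\}$ otherwise.

**Assumption 1.** Every component $C$, other than a single autonomous individual, satisfies at least one of the following.

- **(a)** All its members are linear, and it is aperiodic, or is not closed, or has an anchored member.
- **(b)** It has a discrete member, it is reciprocal, and all eigenvalues of $\Gamma_C+E_C$ are positive.
- **(c)** It has a discrete member, $\delta_i>0$ on $C$, and $\rho\big(\operatorname{diag}(\delta_i)_{i\in C}^{-1}\,\widehat\Gamma_C\big)<1$.

### 3.1 Convergence

**Theorem 1 (Exponential Convergence).** *Under Assumption 1, every trajectory of (1)–(2) converges exponentially, and each discrete individual changes expressed opinion only finitely often.*

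*If all individuals are linear, Assumption 1 is also necessary for all trajectories to converge, even if only initial conditions with $x(0)=y(0)$ are allowed.*

The convergence in [1, Theorem 1] is the case of a single linear component that is aperiodic and has every member anchored. Condition (a) shows that either aperiodicity or one anchored member suffices. Reciprocity is needed only inside components treated by (b). All other influence may be one-directional.

### 3.2 An Exact Criterion for Discrete Expression

For a fully discrete population, $E=0$. The next result shows that (b) is then sharp, and it settles the case of a zero eigenvalue.

**Theorem 2.** *Let the network be strongly connected and reciprocal, with $n\ge2$ and $\lambda_i,\phi_i\in(0,1)$ for all $i$. The following are equivalent.*

1. *$\Gamma$ has no negative eigenvalue.*
2. *For every assignment of discrete rules (3) to all individuals, every trajectory converges exponentially and $x(t)$ is eventually constant.*
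3. *For every assignment of discrete rules with at most two levels to all individuals, every trajectory converges.*

*If $\Gamma$ has a negative eigenvalue, some rules with at most two levels admit a nonconstant periodic trajectory.*

The diagonal entry $s_i$ measures how strongly an individual is held to his or her previous statement. The theorem says how much of this commitment is needed to stop neighbours from exchanging positions indefinitely. The heterogeneous memories $a_i$ enter only through the steady-state gains (4).

Condition (c) is also sharp on a class of directed networks.

**Corollary 1.** *Let the network be strongly connected and proportional, with $\lambda_i,\phi_i,w_{ii}\in(0,1)$ for all $i$. Suppose it is bipartite once self-loops are removed, and put $\rho_0=\rho(\operatorname{diag}(s_i)^{-1}\widehat\Gamma)$. If $\rho_0<1$, all trajectories converge for all discrete rules with at most two levels. If $\rho_0>1$, some such rules admit a nonconstant periodic trajectory.*

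**Remark 2.** The necessity statements in Theorem 2 and Corollary 1 choose the levels, the thresholds and both initial vectors. A particular set of rules may converge although the spectral condition fails.

### 3.3 Taking Turns Restores Convergence

**Theorem 3.** *Let the network be strongly connected and reciprocal, with $n\ge2$ and $\lambda_i,\phi_i\in(0,1)$. Allow any mixture of linear and discrete individuals, with $w_{ii}>0$ for the discrete ones. At each step, let a set of pairwise non-adjacent individuals apply (1)–(2), while the others keep both opinions. If everyone updates infinitely often, then all opinions converge and each discrete individual changes expressed opinion only finitely often.*

On these networks, lasting oscillation therefore requires neighbours to speak simultaneously.

## 4 Application to the Threshold Variant

In this section everyone has the levels $0$ and $1$, as in [1, Section 4.4].

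### 4.1 Groups That Always Settle

Let $Q$ be the simple random walk matrix of a connected undirected graph without loops, with smallest eigenvalue $-\chi$. Take $M=W=wI+(1-w)Q$, with common parameters $w,\lambda,\phi\in(0,1)$. Theorem 2 gives convergence for all thresholds and initial conditions whenever

$$(1-\phi)w\ \ge\ \chi\,(1-w)\Big(1-\phi+\frac{\phi\lambda}{1-\lambda w}\Big).\tag{6}$$

The complete graph has $\chi=1/(n-1)$, so for fixed $w,\lambda,\phi$, every sufficiently large complete group settles. For example, with $n=8$, $w=1/4$ and $\lambda=\phi=1/2$, inequality (6) reads $1/8\ge33/392$. It holds even though the neighbours' total gain $33/56$ is more than four times the commitment $1/8$.

### 4.2 Groups That Never Settle

*Synchronous updates.* Take $n=2$, all $w_{ij}=m_{ij}=1/2$, thresholds $1/2$, $\lambda_i=4/5$, and any $\phi_i\in(0,1)$. Start from $x(0)=y(0)=(1,0)$. As long as $y_1\ne1/2$, induction gives $y_2=1-y_1$ and $x_2=1-x_1$, with $x_1=1$ exactly when $y_1>1/2$. Hence

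$$y_1(t+1)=\begin{cases}0.4\,y_1(t)+0.2,&y_1(t)>1/2,\\0.4\,y_1(t)+0.6,&y_1(t)<1/2,\end{cases}$$

a map of the type studied in [15]. We have $y_1(1)=0.6$ and $y_1(2)=0.44$, and the map sends

$$[0.4,0.44]\to[0.76,0.776]\to[0.504,0.5104]\to[0.4016,0.40416]\subset[0.4,0.44].$$

Thus $x_1$ repeats $1,1,0$ forever. The threshold variant need not converge, and the period-two theorem of [8] does not extend to it. By Theorem 3, the same two individuals settle if they alternate.

*One-directional influence.* Reciprocity cannot be dropped from Theorem 3. Let individual 2 listen to 1, 3 to 2, and 1 to 3. Take $M=W$, $w_{ii}=\phi_i=1/4$ and thresholds $1/2$. The predecessor has weight $9/16$ in $v_i$, so every update copies the predecessor. From $x(0)=(1,0,0)$, the repeated update order $2,1,3$ runs through six distinct expressed profiles forever.

## 5 Conclusions

Exponential convergence of the EPO model extends to general networks, extreme parameters and discrete expression under Assumption 1. We obtained exact criteria for linear populations and, when all scales are allowed, for discrete populations on strongly connected reciprocal networks with parameters in $(0,1)$. For mixed populations and general directed networks with discrete members, our conditions are only sufficient. Exact criteria in those cases remain open.

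## Appendix A. Preliminaries

We use four standard facts.

- **(F1)** Let $P\ge0$ have row sums at most one. If from every index a path of positive entries, possibly empty, leads to a row with sum less than one, then $\rho(P)<1$.
- **(F2)** If $\rho(P)<1$ and $u(t)$ converges exponentially, so does every solution of $z(t+1)=Pz(t)+u(t)$.
- **(F3)** The powers of an irreducible aperiodic stochastic matrix converge exponentially.
- **(F4)** If $D$ is positive diagonal and $N$ is symmetric, then $DN$ is similar to $D^{1/2}ND^{1/2}$. Its eigenvalues are therefore real and have the same signs as those of $N$.

### A.1 Supporting Lemmas

Write $\Delta(t)=x(t)-x(t-1)$. A threshold is *crossed at time* $t\ge2$ if exactly one of $v(t-1)$ and $v(t)$ exceeds it. For one individual and $t\ge2$, define

$$B(t)=\begin{cases}\Delta(t)^2/2&\text{for a linear rule},\\ q\sum_{\tau_l\text{ crossed at }t}|v(t)-\tau_l|&\text{for a discrete rule}.\end{cases}$$

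**Lemma 1.** *Let $\sigma$ be a linear or discrete rule, $a,s\in[0,1)$, and $\alpha,\beta\ge0$ with $\alpha+\beta>0$. Put $k=\beta+\alpha/(1-a)$. Let $h$ be a bounded sequence, $\epsilon$ an absolutely summable sequence, and $b\in\mathbb R$. Suppose that $x$ takes values in $[0,1]$ and that, for $t\ge1$,*

$$x(t)=\sigma(v(t)),\qquad v(t)=sx(t-1)+\beta h(t-1)+\alpha\sum_{j=0}^{t-1}a^jh(t-1-j)+b+\epsilon(t).\tag{7}$$

*Then there is a constant $K$ such that, for all $T\ge2$,*

$$\sum_{t=2}^T\Big[B(t)+\frac s2\Delta(t)^2\Big]\le k\sum_{t=2}^T\Delta(t)h(t-1)+K.\tag{8}$$

For a proportional component $C$ of non-autonomous individuals, set

$$h_i=\sum_{j\in C}A_{ij}x_j,\quad\alpha_i=\phi_i\lambda_i\mu_i,\quad\beta_i=(1-\phi_i)\nu_i,\quad k_i=\beta_i+\frac{\alpha_i}{1-a_i},\quad\theta_i=1-\frac{\beta_i}{k_i}.\tag{9}$$

The convention of Section 2 gives $k_i>0$. Also $\theta_i\in[0,1]$ and $\widehat\Gamma_C=\operatorname{diag}(k_i)A$.

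**Lemma 2.** *Let $C$ be a reciprocal component of non-autonomous individuals. Suppose that $x_j(t)$ converges exponentially for every outsider $j$ to whom a member listens. Then $N=\operatorname{diag}(k_i)^{-1}(\Gamma_C+E_C)$ is symmetric, and*

$$\sup_T\ \sum_{t=2}^T\Big[\frac12\Delta_C(t)^\top N\Delta_C(t)+\sum_{i\in C\text{ discrete}}\frac{B_i(t)}{k_i}\Big]<\infty.\tag{10}$$

**Lemma 3.** *Let the network be strongly connected and proportional, with $n\ge2$ and $\lambda_i,\phi_i\in(0,1)$. Suppose that either*

- *(i) all $w_{ii}>0$ and $\Gamma$ has a negative principal minor, or*
- *(ii) $w_{ii}=0$ and $w_{ij}w_{ji}>0$ for some $i\ne j$.*

*Then some discrete rules with at most two levels admit a nonconstant periodic trajectory.*

## Appendix B. Proofs

### B.1 Proof of Lemma 1

Sums over $t$ run from $2$ to $T$. Constants in $O(\cdot)$ do not depend on $T$, $j$ or $J$.

*Step 1: inverting the memory.* Let $u(t)$ be the sum of the terms containing $h$ in (7), with $u(t)=0$ for $t\le0$. This sequence is bounded. Put

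$$p=\frac{a\beta}{\alpha+\beta}\in[0,a],\qquad c_j=\frac{(a-p)(1-p)}{1-a}\,p^{j-1}\quad(j\ge1),$$

where $0^0=1$. The $c_j$ are nonnegative and nonincreasing, and $\sum_jjc_j<\infty$. The power series identity

$$\frac{k}{\beta+\alpha/(1-a\zeta)}=\frac{(1-p)(1-a\zeta)}{(1-a)(1-p\zeta)}=1+\sum_{j\ge1}c_j(1-\zeta^j)$$

gives

$$kh(t-1)=u(t)+\sum_{j\ge1}c_j\big(u(t)-u(t-j)\big).$$

Multiply by $\Delta(t)$ and sum over $t$. A shift of index gives $\sum_t\Delta(t)u(t-j)=\sum_t\Delta(t+j)u(t)+O(j)$. Define

$$D_j(t)=\Delta(t)-\Delta(t+j),\qquad r(t)=v(t)-sx(t-1)=u(t)+b+\epsilon(t).$$

Sums of increments telescope and $\epsilon$ is summable, so replacing $u$ by $r$ costs $O(1)$. Therefore

$$k\sum_t\Delta(t)h(t-1)=\sum_tr(t)\Delta(t)+\sum_jc_j\sum_tr(t)D_j(t)+O(1).\tag{11}$$

*Step 2: the first sum.* Let $\Psi(x)=x^2/2$ for a linear rule, and $\Psi(\ell_m)=q\sum_{l=1}^m\tau_l$ for a discrete rule. In both cases

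$$v(t)\Delta(t)=B(t)+\Psi(x(t))-\Psi(x(t-1)).$$

Also $-2x(t-1)\Delta(t)=\Delta(t)^2-x(t)^2+x(t-1)^2$. Hence

$$\sum_tr(t)\Delta(t)=\sum_t\Big[B(t)+\frac s2\Delta(t)^2\Big]+O(1).$$

It remains to bound the double sum in (11) from below.

*Step 3: separating the rounding error.* We construct a bounded function $G$ and a decomposition $v(t)-sx(t)=g(t)+e(t)$ such that

$$|e(t)|\le sq/2,\qquad g(t)\big(x(t)-x(t')\big)\ge G(x(t))-G(x(t'))\quad(t,t'\ge1).\tag{12}$$

For a linear rule take $q=0$, $e=0$, $g=(1-s)x$ and $G(x)=(1-s)x^2/2$.

For a discrete rule put $\tau'_l=\tau_l-s(\ell_l-q/2)$ for $1\le l\le L$, with $\tau'_0=-\infty$ and $\tau'_{L+1}=+\infty$. These numbers increase, by (3). If $x(t)=\ell_m$, then

$$\tau'_m-sq/2\le v(t)-sx(t)\le\tau'_{m+1}+sq/2.$$

Let $g(t)$ be the point of $[\tau'_m,\tau'_{m+1}]$ nearest to $v(t)-sx(t)$, and set $G(\ell_m)=q\sum_{l=1}^m\tau'_l$. The bound on $e$ is immediate. The second inequality in (12) holds because $\tau'_l\le g(t)$ for $l\le m$ and $\tau'_l\ge g(t)$ for $l>m$.

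*Step 4: the double sum.* We have $r=s\Delta+e+g$. Since $2\Delta(t)D_j(t)=D_j(t)^2+\Delta(t)^2-\Delta(t+j)^2$,

$$\sum_t\big(s\Delta(t)+e(t)\big)D_j(t)\ge\frac s2\sum_t|D_j(t)|\big(|D_j(t)|-q\big)-O(j)\ge-O(j).$$

The last inequality holds because either $q=0$ or $D_j(t)$ is an integer multiple of $q$. After weighting by $c_j$ and summing, this part is bounded below.

For the part containing $g$, note that

$$\sum_{j=1}^JD_j(t)=J\big(x(t)-x(t-1)\big)+\big(x(t)-x(t+J)\big).$$

Applying (12) to both differences and telescoping gives $\sum_tg(t)\sum_{j\le J}D_j(t)\ge-O(J)$. Consequently

$$\sum_jc_j\sum_tg(t)D_j(t)=\sum_{J\ge1}(c_J-c_{J+1})\sum_tg(t)\sum_{j\le J}D_j(t)\ge-O(1).$$

This proves (8). ∎

### B.2 Proof of Lemma 2

We have $N=A+\operatorname{diag}((s_i+E_{ii})/k_i)$, which is symmetric.

Solve (1) for $y_i(t)$ and substitute into (2). This gives (7) with the parameters (9). The terms coming from $y_i(0)$ and from outsiders converge exponentially, so they have the form $b+\epsilon(t)$.

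Divide (8) by $k_i$ and sum over $i\in C$. With $V(t)=\frac12x_C(t)^\top Ax_C(t)$, symmetry of $A$ gives

$$\sum_{i\in C}\Delta_i(t)h_i(t-1)=V(t)-V(t-1)-\frac12\Delta_C(t)^\top A\Delta_C(t).\tag{13}$$

Since $V$ is bounded and $B_i=\Delta_i^2/2$ for linear individuals, (10) follows. ∎

### B.3 Proof of Lemma 3

*A candidate trajectory.* Fix an integer $T\ge1$ and a vector $d\ne0$, both to be chosen later. Put

$$\xi(t)=(-1)^{\lfloor t/T\rfloor},\qquad J(t)=1+(t\bmod T),\qquad x(t)=\tfrac12\mathbf1+\varepsilon\xi(t)d.$$

The recursion $z_i(t+1)=a_iz_i(t)+(1-a_i)\xi(t)$ has the periodic solution

$$z_i(0)=-\frac{1-a_i^T}{1+a_i^T},\qquad z_i(t+1)=\xi(t)\Big(1-\frac{2a_i^{J(t)}}{1+a_i^T}\Big).$$

Choose $y_i(0)=\frac12+\varepsilon z_i(0)(\widehat Wd)_i/(1-w_{ii})$. Take $\varepsilon>0$ so small that $y(0)$ and all $x(t)$ lie in $[0,1]^n$. Substitution shows that the solution of (1) driven by $x$ is

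$$y_i(t)=\bar y_i+\frac{\varepsilon\lambda_i(\widehat Wd)_i}{1-a_i}z_i(t),\qquad \bar y_i=\frac{\lambda_i(1-w_{ii})/2+(1-\lambda_i)y_i(0)}{1-a_i}.$$

Set $\bar v_i=\phi_i\bar y_i+(1-\phi_i)/2$. By (5) and (9),

$$v_i(t+1)=\bar v_i+\varepsilon\xi(t)\big[s_id_i+f_i(J(t),T)(\widehat\Gamma d)_i\big],\qquad f_i(J,T)=1-\frac{2\theta_ia_i^J}{1+a_i^T}.$$

If $d_i=0$, give individual $i$ the constant rule $1/2$. Otherwise use the levels $\frac12\pm\varepsilon|d_i|$ and the threshold $\bar v_i$. The candidate is then a trajectory of period $2T$, provided that for every $i$ with $d_i\ne0$,

$$d_i\big[s_id_i+f_i(J,T)(\widehat\Gamma d)_i\big]\ \text{ is positive for }1\le J<T\text{ and negative for }J=T.\tag{14}$$

Note that $F_i(T):=f_i(T,T)$ is positive.

*Case (ii).* Take $T=1$, $d_i=1$, $d_j=-\eta$ and all other entries zero. Since $s_i=0$, the two expressions in (14) are $-\eta F_i(1)\gamma_{ij}$ and $\eta^2s_j-\eta F_j(1)\gamma_{ji}$. Both are negative for small $\eta>0$.

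*Case (i).* Choose $S$ with $\det\Gamma_S<0$. Now $a_i,\theta_i\in(0,1)$, so $F_i(T)$ increases strictly to $1$. Define the convex sets

$$\Omega_T=\{\omega\in\mathbb R^S:\ 0<\omega_i<F_i(T)\text{ for }i\in S,\ \ \omega_i>f_i(J,T)\text{ for }i\in S,\ 1\le J<T\}.$$

We have $f_i(J,T)<F_i(T)$ for $J<T$. We also have $f_i(J,T+1)<F_i(T)$ for $J\le T$, because $1+a_i^{T+1}<1+a_i^T$. Hence a point slightly below $(F_i(T))_{i\in S}$ in every coordinate lies in $\Omega_T\cap\Omega_{T+1}$.

The union of the $\Omega_T$ is therefore connected, and its closure contains $0$ and $\mathbf 1$. The polynomial

$$\omega\mapsto\det\big(\operatorname{diag}(s_i)_{i\in S}+\operatorname{diag}(\omega)\widehat\Gamma_S\big)$$

is positive at $0$ and negative at $\mathbf 1$. It thus vanishes at some $\omega$ in some $\Omega_T$.

Let $d$ be a corresponding nonzero null vector, extended by zero outside $S$. Then $(\widehat\Gamma d)_i=-s_id_i/\omega_i$ on $S$, and the expression in (14) equals $s_id_i^2\big(1-f_i(J,T)/\omega_i\big)$. It has the required signs by the definition of $\Omega_T$. ∎

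### B.4 Proof of Theorem 1

Order the components so that each listens only to itself and to earlier ones. We argue by induction, assuming exponential convergence in all components before $C$.

If $C=\{i\}$ is autonomous, then $y_i$ is constant and $x_i(t+1)=\sigma_i(\phi_iy_i+(1-\phi_i)x_i(t))$. This map is nondecreasing, so $x_i$ is monotone and, if discrete, eventually constant. If $i$ is linear, then $x_i(t)-y_i=(1-\phi_i)^t(x_i(0)-y_i)$. Assume from now on that $C$ has no autonomous member.

*Step 1: discrete members stop changing.* Under (b), the matrix $N$ of Lemma 2 is positive definite by (F4). Then (10) gives $\Delta_C(t)\to0$, so each discrete $x_i$ is eventually constant.

Under (c), write $\operatorname{osc}f=\limsup f-\liminf f$, $o_i=\operatorname{osc}x_i$ and $r_i(t)=v_i(t)-s_ix_i(t-1)$. Earlier components have zero oscillation. Equation (1) gives $(1-a_i)\operatorname{osc}y_i\le\lambda_i\sum_{j\ne i}w_{ij}o_j$, and hence

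$$\operatorname{osc}r_i\le(\widehat\Gamma_Co_C)_i.$$

We claim that $\delta_io_i\le\operatorname{osc}r_i$. For linear $i$ this follows from $x_i(t)=s_ix_i(t-1)+r_i(t)$.

For discrete $i$ with $o_i>0$, let $\ell_m<\ell_{m'}$ be the lowest and highest levels visited infinitely often. Infinitely often $x_i$ enters $\ell_{m'}$ from below, and then $r_i>\tau_{m'}-s_i(\ell_{m'}-q)$. Infinitely often it enters $\ell_m$ from above, and then $r_i\le\tau_{m+1}-s_i(\ell_m+q)$. Since $\tau_{m'}-\tau_{m+1}\ge o_i-q$,

$$\operatorname{osc}r_i\ge(1-s_i)(o_i-q)+s_iq\ge\delta_io_i,$$

where $o_i=q$ if there are only two levels. This proves the claim.

Thus $0\le o_C\le\operatorname{diag}(\delta_i)^{-1}\widehat\Gamma_Co_C$. Iterating and using (c) gives $o_C=0$, so again each discrete $x_i$ is eventually constant.

*Step 2: linear members converge.* The opinions $y_i,x_i$ of the linear members of $C$ satisfy a linear system with an exponentially convergent input. Its matrix $P\ge0$ is the restriction to these coordinates of the following coefficients, where $j\ne i$.

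| row | $y_i$ | $x_i$ | $x_j$ | sum before restriction |
|---|---|---|---|---|
| $y_i$ | $a_i$ | $0$ | $\lambda_iw_{ij}$ | $\lambda_i$ |
| $x_i$ | $\phi_ia_i$ | $s_i$ | $\phi_i\lambda_iw_{ij}+(1-\phi_i)m_{ij}$ | $1-\phi_i(1-\lambda_i)$ |

By the convention of Section 2, the $(x_i,x_j)$ coefficient is positive exactly when $w_{ij}>0$.

Suppose that $C$ is not closed, or has a discrete or anchored member. Following a listening path to an outsider, a discrete member or an anchored member, we reach from every $x_i$ a row of $P$ with sum less than one. Since $a_i<1$, each row $y_i$ has sum less than one or leads to some $x_j$. Facts (F1) and (F2) give exponential convergence.

Otherwise $C$ is closed and linear, and $\phi_i(1-\lambda_i)=0$ throughout. Let $R$ consist of all $x_i$, and those $y_i$ with $\phi_ia_i>0$, for $i\in C$. For the latter, $\lambda_i=1$. By the table, the coordinates in $R$ evolve on their own, without input, under the irreducible stochastic matrix $P_R$.

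If some $w_{ii}>0$, then either $s_i>0$, or $\phi_i=\lambda_i=1$ and $y_i\in R$ with $a_i>0$. In both cases $P_R$ has a positive diagonal entry. If all $w_{ii}=0$, then $R$ contains only the $x_i$, and $P_R$ has the same graph as $C$. Hence (a) makes $P_R$ aperiodic, and (F3) applies.

In every case, all expressed opinions in $C$ converge exponentially. So do all private opinions, by (1), (F2) and $a_i<1$. This completes the induction.

*Necessity.* Suppose that all individuals are linear and Assumption 1 fails. Then some closed component $C$ has period at least two and no anchored member. It has no self-loops, so $x_C(t+1)=P_Rx_C(t)$ as above. Let $x(0)=y(0)$ be the indicator of one cyclic class of $C$. Then $x_C(t)$ runs through the indicators of all cyclic classes and does not converge. ∎

### B.5 Proof of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Statement 2 implies statement 3.

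Suppose that $\Gamma$ has a negative eigenvalue. By (F4), the symmetric matrix $N=\operatorname{diag}(k_i)^{-1}\Gamma$ is not positive semidefinite. It therefore has a negative principal minor, and so does $\Gamma$. If all $w_{ii}>0$, case (i) of Lemma 3 applies. Otherwise reciprocity gives case (ii). This proves the last assertion, and that statement 3 implies statement 1.

Now assume statement 1, so that $N$ is positive semidefinite. Every row of $N$ has a positive off-diagonal entry, so every diagonal entry is positive. Hence $s_i>0$, $w_{ii}>0$ and $a_i>0$.

All terms in (10) are nonnegative, so $\Delta(t)^\top N\Delta(t)\to0$ and $B_i(t)\to0$. The vector $\Delta(t)$ takes finitely many values, so $N\Delta(t)=0$ for large $t$. In other words, $s_ix_i(t)+k_ih_i(t)$ is eventually constant for each $i$.

Fix $i$ and drop the index. From (1) and (2),

$$v(t+1)-av(t)=\alpha h(t)+s\big(x(t)-ax(t-1)\big)+\beta\big(h(t)-ah(t-1)\big)+\text{const}.$$

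Substitute $h=\text{const}-(s/k)x$ and use $\alpha/k=(1-a)\theta$. For some constant $v^*$ and all large $t$, this gives

$$v(t+1)=av(t)+(1-a)v^*+\kappa\Delta(t),\qquad 0\le\kappa=as\theta<a.\tag{15}$$

Crossing two thresholds at once would give $B(t)\ge q^2$. Hence at each late time $t$ at most one threshold is crossed, and $v(t)$ is then within $o(1)$ of it.

Consider a threshold $\tau\ge v^*$, and suppose that $v(t)\le\tau<v(t+1)$ at a late time. Then (15) forces $\Delta(t)>0$. So $\Delta(t)=q$, and a threshold smaller than $v(t)$ was crossed at time $t$. That threshold is at most $\tau-q$, and therefore $v(t)\le\tau-q+o(1)$. By (15),

$$v(t+1)\le\tau-(a-\kappa)q+o(1)<\tau,$$

a contradiction.

Now consider a threshold $\tau<v^*$, and suppose that $v(t+1)\le\tau<v(t)$ at a late time. Then (15) forces $\Delta(t)=-q$, so $v(t)\ge\tau+q-o(1)$. This gives $v(t+1)\ge\tau+(a-\kappa)q-o(1)>\tau$, again a contradiction.

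Each threshold is thus crossed only finitely often in one of the two directions. The directions alternate, so it is crossed only finitely often in total. Hence $x(t)$ is eventually constant, and (1) gives exponential convergence of $y(t)$. ∎

*Proof of Corollary 1.* If $\rho_0<1$, condition (c) holds and Theorem 1 applies.

Let $\rho_0>1$ and $D=\operatorname{diag}(s_i)$. If all principal minors of $D-\widehat\Gamma$ were nonnegative, expansion in principal minors would give $\det(D-\widehat\Gamma+cD)>0$ for every $c>0$. This fails at $c=\rho_0-1$, by the Perron–Frobenius theorem.

Changing the signs of the rows and columns on one side of the bipartition turns $D-\widehat\Gamma$ into $\Gamma$ and preserves principal minors. So case (i) of Lemma 3 applies. ∎

### B.6 Proof of Theorem 3

Measure time for individual $i$ by his or her own updates, and let $h_i(t-1)$ be the value of $\sum_jA_{ij}x_j$ just before the $t$th update. Then (7) holds with the parameters (9), so Lemma 1 applies.

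At each global step the active individuals are pairwise non-adjacent, so the quadratic term in (13) vanishes. The sum of $\Delta_ih_i$ over all updates up to any global time is therefore the total change in $V$, which is bounded. Omitting each individual's first update changes this sum by a bounded amount.

Dividing (8) by $k_i$ and summing over $i$ now gives $\sum_ts_i\Delta_i(t)^2<\infty$ for every $i$. Since $s_i>0$ for discrete individuals, their expressed opinions are eventually constant.

Fix these final values. On the remaining coordinates, (1)–(2) define an affine map with a nonnegative matrix. By the table in B.4, its row sums are at most $\eta=\max_i(1-\phi_i(1-\lambda_i))<1$, so it has a unique fixed point. An update leaves each updated coordinate within $\eta$ times the current maximum distance from that point. The maximum distance never increases, and it shrinks by a factor $\eta$ over every interval in which everyone updates. It therefore tends to zero. ∎
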